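# Iterative Scaling for Bregman Distances with Inconsistent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract —** We determine the Bregman distances for which iterative scaling converges whether or not its linear constraints have a solution. Up to affine changes of variable there are two: the mean-squared distance, and the I-divergence when the features have a constant sum. In every other case, arbitrarily small errors in the constraint values can make the algorithm follow any prescribed vector field to any accuracy, so that it may oscillate forever or behave chaotically. In particular, improved iterative scaling does not inherit the unconditional convergence of the Darroch–Ratcliff algorithm. We give an explicit counterexample with three events and four constraints.

## 1 Introduction

In this paper we study the iterative scaling algorithm of Lafferty, Della Pietra and Della Pietra [14], which minimizes a Bregman distance subject to constraints $Ap=b$. Their analysis takes $b=A\tilde p$ for an empirical distribution $\tilde p$, and measures progress by the distance to $\tilde p$. But the algorithm itself uses only $b$, and it is well defined as soon as each constraint can be satisfied separately. Inconsistent constraints arise from noisy measurements, and from the discounting of counts in language modeling [5]. For which Bregman distances does the algorithm then still converge?

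The closest earlier results concern two distances. For the I-divergence and features with a constant sum, the algorithm is that of Darroch and Ratcliff [7], known in tomography as SMART, and Byrne [3] proved that it always converges. For the mean-squared distance it is a weighted Landweber iteration, and the same is true [13]. Byrne and Censor [4] treat inconsistent problems for jointly convex Bregman distances, using a different algorithm. For the alternating scaling of rows and columns, inconsistency produces at most two limit points [11]. We know of no result for the remaining cases of the algorithm in [14], which include the unnormalized form of improved iterative scaling [8].

Our main result is that the two known cases are the only ones, even when the inconsistency is arbitrarily small. Thus convergence of a single algorithm singles out least squares and maximum entropy, the two methods that Csiszár [6] characterized by axioms of inference. In all other cases the algorithm is universal: for any compact family of vector fields there is one matrix $A$ for which small errors in $b$ select the field that the iterates follow.

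The idea of the proof is that two nearly parallel constraints which disagree slightly act as one unit of a neural network. The activation function of this unit is always constant only in the two known cases. Universality theorems of a similar kind hold for competing species [16], recurrent networks [10] and learning in games [1], and like [10] we rely on the approximation property of neural networks.

## 2 Iterative Scaling with Arbitrary Targets

Let $f$ be strictly convex and $C^1$ on an open interval $J$, and put $F(p)=\sum_{i=1}^r f(p_i)$. We assume that $f'(J)=(-\infty,\bar\theta)$ with $0<\bar\theta\le\infty$, and that $\bar\theta=\infty$ if $J$ is bounded above. This covers every function for which the algorithm is stated in [14, Section 5]. It also covers the Itakura–Saito distortion and the mean-squared distance on $\mathbf R$. We write

$$\psi=(f')^{-1},\qquad a=\psi(0),\qquad t\circ p=\psi(f'(p)+t).$$

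The Legendre action $t\circ p$ has the sign used in the proof of [14, Lemma 2]. It is defined when $f'(p)+t<\bar\theta$, and in particular when $t\le 0$. The default distribution is $q_0=(a,\dots,a)$.

A *constraint matrix* is a nonnegative $n\times r$ matrix $A$ with no zero row or column. Its columns are indexed by *events*, and its column sums are $A_i^\sharp=\sum_jA_{ji}$. We specify $b$ through the *targets*

$$\beta_j=b_j\Big/\sum_iA_{ji},$$

and require only that $\beta_j\in J$. If every target equals $a$, then $q_0$ satisfies the constraints.

**Algorithm 1 (Iterative Scaling [14])** *Set $q^{(0)}=q_0$, and repeat the following for $k=0,1,\dots$*

1. *For each $j$, let $\gamma_j$ solve*
$$\sum_{i:\,A_{ji}>0}A_{ji}\,\big((\gamma_jA_i^\sharp)\circ q_i^{(k)}\big)=b_j. \tag{1}$$
2. *Set $q_i^{(k+1)}=(\gamma^\top A)_i\circ q_i^{(k)}$ for each $i$.*

After division by the row sum, the left side of (1) is a continuous, strictly increasing function of $\gamma_j$ with range $J$. So $\gamma_j$ exists, is unique, and depends continuously on the data. Step 2 is defined because $f'(q_i)+(\gamma^\top A)_i$ is a convex combination of the numbers $f'(q_i)+\gamma_jA_i^\sharp<\bar\theta$ with $A_{ji}>0$.

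**Definition 2** *Let $S\subset(0,\infty)$ be a nonempty set of permitted column sums. The pair $(f,S)$ is* classical *if either*

1. *$\psi$ is affine, or*
2. *$S$ is a single point and $\psi$ is exponential, that is, $\psi(\theta)=a+\alpha(e^{\lambda\theta}-1)$ with $\alpha\lambda>0$.*

Up to a constant factor and an affine change of variable, the corresponding distances are the mean-squared distance and the I-divergence.

**Theorem 3** *The following are equivalent.*

1. *The pair $(f,S)$ is classical.*
2. *Algorithm 1 converges in $\mathbf R^r$ for every constraint matrix with column sums in $S$ and all targets in $J$.*
3. *There is an $\epsilon>0$ such that it converges for every such matrix and all targets in $J\cap(a-\epsilon,a+\epsilon)$.*

Clearly 2 implies 3. That 1 implies 2 is known, and we recall why. If $\psi$ is affine, the update is

$$q\leftarrow q+A^\top D^{-1}(b-Aq),\qquad D=\operatorname{diag}\Big(\sum_iA_{ji}A_i^\sharp\Big).$$

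The matrix $D^{-1}AA^\top$ is stochastic, so the eigenvalues of the symmetric matrix $A^\top D^{-1}A$ on the row space of $A$ lie in $(0,1]$. Hence the iteration converges.

If $\psi$ is exponential and $S=\{s\}$, put $p_i=e^{\lambda f'(q_i)}$, $P=A/s$ and $y_j=e^{\lambda f'(\beta_j)}\sum_iP_{ji}$. The update becomes

$$p_i\leftarrow p_i\prod_j\big(y_j/(Pp)_j\big)^{P_{ji}}.$$

Byrne's theorem [3] states that this iteration converges from any positive starting point, for every $y>0$ and every constraint matrix $P$ with unit column sums.

The next two sections prove that 3 implies 1.

## 3 The Response of a Block

A *block* consists of $m\ge1$ events with column sum $s\in S$ and $m'\ge1$ events with column sum $s'\in S$. We allow $s=s'$. We consider how the solution of (1) on a block changes when the second group of events is shifted by $u$ under the Legendre action.

**Definition 4** *Let $\rho=m's'/(ms+m's')$. For $u\in\mathbf R$ and $\beta\in J$, let $T(u,\beta)$ be the solution $\tau$ of*
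$$(1-\rho)\,\psi(s\tau)+\rho\,\psi(s'\tau+u)=\beta. \tag{2}$$
*The* response *of the block is $\sigma(u,\beta)=T(u,\beta)-T(u,a)$.*

The function $T$ is continuous in $(\rho,u,\beta)$ and strictly increasing in $\beta$, and $T(0,a)=0$.

For example, let $\psi=\exp$. If $s=s'=1$, then $\sigma=\log\beta$ does not depend on $u$. If instead $s=m'=1$ and $s'=m=2$, then

$$\sigma(u,\beta)=\log\beta+\log\frac{1+\sqrt{1+8e^u}}{1+\sqrt{1+8\beta e^u}},$$

which passes from $\log\beta$ to $\frac12\log\beta$ as $u$ runs over $\mathbf R$.

The following lemma is related to the classical characterization of homogeneous quasi-arithmetic means [12, Theorem 84], due to Nagumo and de Finetti [9].

**Lemma 5** *Suppose that $(f,S)$ is not classical. For every $\epsilon>0$ there are a block and a target $\beta_*\in J\cap(a-\epsilon,a)$ such that $\sigma(\cdot,\beta_*)$ is negative and is not a polynomial.*

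*Proof:* By (2), $T$ is nonincreasing in $u$ while $s'T+u$ is nondecreasing. So for $\beta<a$ the function $\sigma(\cdot,\beta)$ is negative and Lipschitz on $\mathbf R$, and if it is a polynomial it is constant. Suppose that it is constant for all blocks and all $\beta\in J\cap(a-\epsilon,a)$. We show that $(f,S)$ is classical.

Fix $s,s'\in S$. The attainable values of $\rho$ are dense in $(0,1)$, so the response is constant for every $\rho\in(0,1)$. Take $t<0$ with $\psi(st),\psi(s't)>a-\epsilon$. Given $p,p'\in J$ on opposite sides of $a$, choose $\rho$, $\tau$ and $u$ so that

$$(1-\rho)p+\rho p'=a,\qquad p=\psi(s\tau),\qquad p'=\psi(s'\tau+u).$$

Then $\tau=T(u,a)$. For $\beta=(1-\rho)\psi(st)+\rho\psi(s't)$ we have $\sigma(0,\beta)=t$, and therefore $T(u,\beta)=\tau+t$. This says that

$$(1-\rho)\big[(st)\circ p-(st)\circ a\big]=-\rho\big[(s't)\circ p'-(s't)\circ a\big].$$

Dividing by $(1-\rho)(p-a)=-\rho(p'-a)$ gives

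$$\frac{(st)\circ p-(st)\circ a}{p-a}=\frac{(s't)\circ p'-(s't)\circ a}{p'-a}. \tag{3}$$

With $s=s'$, this shows that $p\mapsto t\circ p$ is affine on $J$ for all small $t<0$, and by composition for all $t\le0$. Its slope is a positive, continuous and multiplicative function of $t$, so it equals $e^{\lambda t}$ for some $\lambda$. Thus

$$\psi(\theta+t)=\psi(t)+e^{\lambda t}(\psi(\theta)-a)\qquad(\theta<\bar\theta,\ t\le0). \tag{4}$$

If $\lambda=0$, then $\psi-a$ is additive and continuous on $(-\infty,0]$, hence linear there. If $\lambda\ne0$, exchanging $\theta\le0$ and $t$ in (4) gives

$$(e^{\lambda t}-1)(\psi(\theta)-a)=(e^{\lambda\theta}-1)(\psi(t)-a),$$

so $\psi$ is exponential on $(-\infty,0]$. In both cases, putting $t=-\theta$ in (4) extends the formula to $\theta>0$. Finally, if $S$ contains $s\ne s'$, then (3) gives $e^{\lambda st}=e^{\lambda s't}$, so $\lambda=0$. □

## 4 Following a Vector Field

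We observe the algorithm through its first $2d$ events, setting

$$x_i^{(k)}=f'(q_{2i}^{(k)})-f'(q_{2i-1}^{(k)}),\qquad i=1,\dots,d.$$

For the I-divergence these are log-odds.

**Theorem 6** *Suppose that $(f,S)$ is not classical. Let $K\subset\mathbf R^d$ be a closed ball of positive radius about the origin, let $\mathcal X\subset C(K,\mathbf R^d)$ be compact, and let $\epsilon>0$. Then there are a constraint matrix $A$ with column sums in $S$, a step length $\delta\in(0,\epsilon)$, an integer $k_0$, and a continuous map*
$$\beta:\mathcal X\to\big(J\cap(a-\epsilon,a]\big)^n$$
*such that the following hold for every $X\in\mathcal X$ and all target vectors in a neighborhood of $\beta(X)$.*

1. *$|x^{(k)}|\le\epsilon$ for $k\le k_0$.*
2. *If $k\ge k_0$ and $x^{(0)},\dots,x^{(k)}\in K$, then $q^{(k)}$ lies in a fixed compact subset of $J^r$, and*
$$\big|x^{(k+1)}-x^{(k)}-\delta X(x^{(k)})\big|\le\epsilon\delta. \tag{5}$$

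To prove the theorem we give each block two nearly parallel constraints. A heavy one holds the block near equilibrium, and a light one carries the error. Their disagreement slowly moves a set of parameters shared by all the blocks.

Take $L$ blocks on disjoint sets of events, with functions $T_l$ and $\sigma_l$, and take vectors $w_l,y_l\in\mathbf R^{d'}$. Let $c\in\mathbf R^r$ list the prescribed column sums, and let $c^l$ agree with $c$ on block $l$ and vanish elsewhere. Let $V$ be the $r\times d'$ matrix whose rows are $0$ on the first group of events of block $l$ and $w_l$ on the second. Choose $\kappa$ so that every vector $\kappa c+Vy_l$ is positive. For $h>0$ define $2L$ rows by

$$A_l'=h\,c^l+h^2(\kappa c+Vy_l),\qquad A_l=(1-h)\,c^l+\frac hL\,c-A_l'. \tag{6}$$

These rows sum to $c$, and for small $h$ all their entries are positive.

**Lemma 7** *Let $K'\subset\mathbf R^{d'}$ be a compact set containing $0$, let $\beta_*<a$ lie in $J$, and let $\eta>0$. The following holds for all sufficiently small $h$, uniformly in $\beta_1,\dots,\beta_L\in[\beta_*,a]$. Suppose that the target of $A_l$ is within $h$ of $a$ and the target of $A_l'$ is within $h$ of $\beta_l$. Then*
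$$\nabla F(q^{(k)})=\sum_lt_l^{(k)}c^l+Vz^{(k)}$$
*with $z^{(0)}=0$. As long as $z^{(0)},\dots,z^{(k)}\in K'$, the point $q^{(k)}$ lies in a fixed compact subset of $J^r$ and*
$$\Big|z^{(k+1)}-z^{(k)}-h^2\sum_l\sigma_l(w_l\cdot z^{(k)},\beta_l)\,y_l\Big|\le\eta h^2. \tag{7}$$

*Proof:* Write $\theta(t,z)=\sum_lt_lc^l+Vz$. The algorithm starts at $\nabla F=\theta(0,0)$, and each step adds $\sum_l(\gamma_lA_l+\gamma_l'A_l')$ to $\nabla F$. By (6), it therefore takes $\theta(t,z)$ to $\theta(t^+,z^+)$, where

$$z^+=z+h^2\sum_l(\gamma_l'-\gamma_l)\,y_l,\qquad t_l^+=t_l+\gamma_l+O\big(h(|\gamma|+|\gamma'|)\big). \tag{8}$$

Put $\tau_l(z)=T_l(w_l\cdot z,a)$. Every entry of $\theta(\tau(z),z)$ is less than $\bar\theta$. By compactness there is $\nu>0$ such that the same is true of $\theta(\tau(z),z)+3\nu c$ for all $z\in K'$. Define the compact set

$$\Gamma=\{(t,z)\;:\;z\in K',\ \max_l|t_l-\tau_l(z)|\le\nu\}.$$

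On $\Gamma$, the left side of each equation (1) is defined for all values of its unknown up to $2\nu$.

Divide each equation by its row sum. As $h\to0$, both normalized rows of block $l$ tend to $c^l/\sum_ic_i^l$, so the left sides converge uniformly on compact subsets of $\Gamma\times(-\infty,2\nu]$. For a target $\beta\in[\beta_*,a]$, the limiting equation has the root

$$\gamma^0=T_l(w_l\cdot z,\beta)-t_l\le\nu.$$

Fix $0<\eta'\le\nu$. The limiting left side is greater than $\beta$ at $\gamma^0+\eta'$ and less than $\beta$ at $\gamma^0-\eta'$, by margins that are uniform on $\Gamma\times[\beta_*,a]$. So for small $h$ the true root is within $\eta'$ of $\gamma^0$. Hence, uniformly as $h\to0$,

$$\gamma_l=\tau_l(z)-t_l+o(1),\qquad\gamma_l'-\gamma_l=\sigma_l(w_l\cdot z,\beta_l)+o(1).$$

Substituting in (8) gives (7) at every point of $\Gamma$. It also gives $t^+=\tau(z)+o(1)=\tau(z^+)+o(1)$, so for small $h$ we have $(t^+,z^+)\in\Gamma$ whenever $z^+\in K'$. Since $\tau(0)=0$, the starting point is in $\Gamma$, and the lemma follows by induction. □

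The field in (7) is a neural network without thresholds. We supply the thresholds by means of an extra coordinate, which the algorithm itself drives from $0$ to $1$.

*Proof of Theorem 6:* We may assume that $\epsilon$ is less than $1$ and less than the radius of $K$. Take the block and the target $\beta_*$ of Lemma 5, and write $\sigma(u)=\sigma(u,\beta_*)$.

*Step 1: the network.* By [15], if $\sigma$ is continuous and not a polynomial, the functions $\sigma(w\cdot x+v)$, with $w\in\mathbf R^d$ and $v\in\mathbf R$, span a dense subspace of $C(K)$. So we can cover $\mathcal X$ by finitely many open balls of radius $\epsilon/8$, each centered at a finite sum of units $\phi(x)=\sigma(w\cdot x+v)\,y$. A partition of unity then gives units $\phi_1,\dots,\phi_P$ and continuous functions $\mu_p:\mathcal X\to[0,1]$ with

$$\Big\|X-\sum_p\mu_p(X)\,\phi_p\Big\|<\epsilon/8.$$

Replace the $p$-th unit by $N$ copies, each with output vector $y/N$. Give the $i$-th copy the target $a-(a-\beta_*)\mu$, where $\mu$ is the point of $[0,1]$ nearest to $N\mu_p(X)-i+1$. A copy with target $\beta_*$ contributes $\phi_p/N$, and a copy with target $a$ contributes zero. At most one copy has an intermediate target, and by monotonicity in $\beta$ it contributes a fraction of $\phi_p(x)/N$ at each $x$.

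Index all the copies by $l$, denote their targets by $\beta_l(X)$, and put

$$Y_X(x,\zeta)=\sum_l\sigma\big(w_l\cdot x+v_l\zeta,\ \beta_l(X)\big)\,y_l.$$

For large $N$ we have $|Y_X(x,1)-X(x)|<\epsilon/4$. By uniform continuity there is $\nu\in(0,\frac12)$ such that

$$|Y_X(x,\zeta)-X(x)|<\epsilon/2\qquad(X\in\mathcal X,\ x\in K,\ |\zeta-1|\le2\nu). \tag{9}$$

Let $M$ be a bound for all the $|Y_X|$ on $K\times[0,2]$.

*Step 2: the extra coordinate.* Choose $u_1$ with $\sigma(u_1)\ne\sigma(0)$, and let

$$g(\zeta)=\frac{\sigma(u_1\zeta)-\sigma(0)}{\sigma(u_1)-\sigma(0)}.$$

For $0<\ell<1$, let $\zeta_\ell$ be the least positive solution of $g=\ell$. This is a strictly increasing function of $\ell$, so we may fix an $\ell$ at which it is continuous. The function $G(\zeta)=\ell-g(\zeta_\ell\zeta)$ is positive on $[0,1)$. It is negative at $\zeta_{\ell'}/\zeta_\ell$ for $\ell'>\ell$, and hence at some point $\zeta_+\in(1,1+\nu)$.

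Choose $R>0$ so that

$$RG\ge1+2(M+1)/\epsilon\quad\text{on }[0,1-\nu].$$

The function $RG$ is a linear combination of $\sigma(u_1\zeta_\ell\zeta)$ and the nonzero constant $\sigma(0)$. It is therefore produced by two more blocks with target $\beta_*$.

*Step 3: the iterates.* Let $z=(x,\zeta)\in\mathbf R^{d+1}$. For $i\le d$, add a block consisting of the events $2i-1$ and $2i$, with $s=s'$, target $a$, $y=0$, and $w$ the $i$-th unit vector. Then the first $d$ coordinates of $z^{(k)}$ are the observed values $x_i^{(k)}$.

Apply Lemma 7 to all of these blocks, with

$$K'=K\times[0,\zeta_+],\qquad\eta=\tfrac12\min\big(\epsilon,\,R|G(\zeta_+)|\big),\qquad\delta=h^2.$$

The field in (7) is $(Y_X(x,\zeta),RG(\zeta))$. The increments of $\zeta$ are thus $O(\delta)$. They are negative near $\zeta_+$, and at least $2(M+1)\delta/\epsilon$ on $[0,1-\nu]$. For small $h$, it follows by induction that $\zeta$ stays in $[0,\zeta_+]$ as long as $x$ stays in $K$. Moreover, $\zeta$ exceeds $1-\nu$ by step

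$$k_0=\Big\lceil\frac{\epsilon}{2(M+1)\delta}\Big\rceil,$$

and does not afterwards fall below $1-2\nu$.

For $k\le k_0$ and small $h$ we have $|x^{(k)}|\le(M+1)\delta k_0\le\epsilon$, which is property 1. For $k\ge k_0$, property 2 follows from Lemma 7 and (9). □

We now apply the theorem with $d=2$ and $K$ of radius $3$. Write $Z=1+x_1+\mathrm ix_2$ and take the field

$$\dot Z=\mathrm iZ+(1-|Z|^2)Z. \tag{10}$$

This field points strictly into the annulus $\frac12\le|Z|\le\frac32$ along its boundary, and has angular velocity $1$. For small $\epsilon$, (5) shows that the iterates remain in the annulus, and that after step $k_0$ their argument grows by between $\delta/2$ and $2\delta$ at each step. So $x^{(k)}$ does not converge. Since $q^{(k)}$ stays in a compact subset of $J^r$, it does not converge either. This completes the proof of Theorem 3.

The same example shows that no continuous function on $J^r$ can strictly decrease at every step that moves $q$. If one did, the limit points of this orbit would be fixed points, whereas its steps are bounded away from zero.

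The matrix depends on $\epsilon$, and this cannot be avoided when $f$ is $C^2$ with $f''>0$. In that case, when all targets equal $a$, the update of $\nabla F(q)$ has derivative $I-A^\top D^{-1}A$ at the origin. This has norm less than one on the row space of $A$. So for a fixed $A$ and targets close enough to $a$, the update is a contraction of a small ball in that space.

## 5 Random Errors, Binary Features and Chaos

**Corollary 8** *Let $\epsilon>0$ satisfy $[a-\epsilon,a+\epsilon]\subset J$.*

1. *If $(f,S)$ is not classical, there is a matrix with column sums in $S$ for which Algorithm 1 fails to converge with probability at least $1-\epsilon$ when the targets are independent and uniform on $[a-\epsilon,a+\epsilon]$.*
2. *If $\psi$ is not affine, the algorithm fails to converge for some matrix of zeros and ones and some targets within $\epsilon$ of $a$. If $\psi$ is not exponential either, the matrix can be taken to have equal column sums.*

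*Proof:* The example built from (10) fails on an open set of target vectors, which has positive probability. A block diagonal matrix containing enough copies of it proves part 1.

For part 2, build the same example with $S=\{1,2\}$ or $S=\{1\}$, respectively. Use Lemma 7 with $\eta/2$ in place of $\eta$, after replacing the $w_l$ and $y_l$ by rational vectors that change the field in (7) by less than $\eta/2$. The vectors of the observed blocks are already rational. With $\kappa$ and $h$ rational, $A$ is rational. Multiplying $A$ by a positive constant while keeping the targets does not change the iterates, so we may take $A$ to be integral.

Let $N\ge\max A_{ji}$. Replace each entry $A_{ji}$ by an $N\times N$ circulant matrix of zeros and ones with $A_{ji}$ ones in each row, and repeat each target $N$ times. Row and column sums are unchanged, and by induction each of the $N$ copies of event $i$ has the value $q_i^{(k)}$ at step $k$. □

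The next result says that small errors can encode any infinite sequence of outcomes. Its proof uses Branicky's method [2] of iterating a map with a clock and two registers.

**Corollary 9** *Suppose that $(f,S)$ is not classical, and let $\epsilon>0$. There are a matrix with column sums in $S$ and a continuous curve of target vectors, with entries within $\epsilon$ of $a$, with the following property. For every sequence of signs $\omega_1,\omega_2,\dots$ there is a point on the curve for which $(x_1^{(k)},x_2^{(k)})$ circles $(-1,0)$ forever, and $\omega_mx_4^{(k)}\ge\frac12$ at the step that completes the $m$-th turn.*

*Proof:* Let $d=4$ and let $K$ have radius $20$. For $u\in[-3,3]$ put $\xi=x_3+u$ and $\chi=x_4$. Define $X_u$ by (10) together with

$$\dot\chi=5(\operatorname{Im}Z)_+\,(3\cos\pi\xi-\chi),\qquad\dot\xi=5(-\operatorname{Im}Z)_+\,(\chi-\xi).$$

Consider a solution starting with $Z=1$ and $|\xi|,|\chi|\le4$. These bounds persist. During the first half turn $\xi$ is fixed, and the distance from $\chi$ to $3\cos\pi\xi$ is multiplied by $e^{-10}$. During the second half $\chi$ is fixed, and the distance from $\xi$ to $\chi$ is multiplied by $e^{-10}$. At time $2\pi$ both variables are therefore within $15e^{-10}$ of $3\cos\pi\xi(0)$.

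Apply Theorem 6 to the family $\{X_u\}$ and the targets $\beta(X_u)$, decreasing $\epsilon$ if necessary. Interpolate the iterates linearly from step $k_0$ on, allowing time $\delta$ for each step. While it stays in $K$, this curve satisfies the differential equation with error $O(\epsilon)$, so $|Z|$ and the derivative of $\arg Z$ are both $1+O(\epsilon)$.

Let $\xi_0(u),\chi_0(u)$ be the initial values on this curve, and let $\xi_m(u),\chi_m(u)$ be the values when $\arg Z=2\pi m$. Gronwall's inequality, applied to one turn at a time, shows for small $\epsilon$ that the curve never leaves $K$ and that

$$|\xi_{m+1}-3\cos\pi\xi_m|\le\tfrac1{10},\qquad|\chi_{m+1}-3\cos\pi\xi_m|\le\tfrac1{10}. \tag{11}$$

Each $\xi_m$ is continuous in $u$, because the iterates are continuous in $u$ and $\arg Z$ is strictly increasing.

Set $\omega_0=1$ and $U_0=[-3,3]$, so that $\xi_0(U_0)\supset[-2,2]$. If $U_m$ is a closed interval with $\xi_m(U_m)\supset[-2,2]$, choose a closed subinterval $U_{m+1}$ that $\xi_m$ maps onto $\omega_m[1,2]$. On $\omega_m[1,2]$ the function $3\cos\pi\xi$ takes both values $\pm3$, so (11) gives $\xi_{m+1}(U_{m+1})\supset[-2,2]$.

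For $u\in\bigcap_mU_m$ we have $\omega_m\xi_m\ge1$, and hence $\omega_m\chi_m\ge\frac45$ for $m\ge1$. The value of $x_4$ at the next iterate differs from $\chi_m$ by $O(\epsilon)$. □

## 6 A Small Example

The matrices above are large, and have nearly parallel rows. When the inconsistency is allowed to be large, improved iterative scaling already fails on three events.

**Theorem 10** *Let $f(t)=t\log t-t$. Algorithm 1 does not converge for*

$$A=\begin{pmatrix}1&4&0\\0&1&6\\3&0&2\\0&1&0\end{pmatrix},\qquad b=\begin{pmatrix}17\cdot2^{-19}\\67/8\\9728\\2^{117}\end{pmatrix}.$$

*Proof:* Here $A^\sharp=(4,6,8)$. At $q^*=(8,64,1)$, equation (1) is solved by $\gamma^*=\frac12\log2\cdot(-9,-1,3,37)$. Since $\gamma^{*\top}A=0$, this is a fixed point. Put $u_i=\log(q_i/q_i^*)/A_i^\sharp$ and $w=\gamma^*-\gamma$. The algorithm becomes

$$\sum_i\mu_{ji}\,e^{A_i^\sharp(u_i-w_j)}=1,\qquad u_i^+=u_i-\frac{E_i}{A_i^\sharp},\qquad E_i=\sum_jA_{ji}w_j,$$

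where the weights $\mu_{ji}=A_{ji}q_i^*e^{\gamma_j^*A_i^\sharp}/b_j$ sum to one in each row. Thus $w_j$ lies between the $u_i$ of the events in row $j$, strictly unless these are equal. In particular $w_4=u_2$, and

$$E_1=w_1+3w_3,\qquad E_2=4w_1+w_2+u_2,\qquad E_3=6w_2+2w_3.$$

*The only possible limit is $q^*$.* Suppose that $q^{(k)}$ converges, so that $u^{(k)}\to u\in[-\infty,\infty)^3$. The $w_j^{(k)}$ are bounded above. If $u_i=-\infty$ for all the events of some row $j$, then $w_j^{(k)}\to-\infty$. The increments of those $u_i^{(k)}$ would then tend to $+\infty$, which is impossible.

So $u_2$ is finite, and $w^{(k)}$ has a finite limit $w$ with the same strict betweenness property. In the limit $E_i\ge0$, with equality when $u_i$ is finite. We exclude two cases.

- If $w_1>0\ge u_2$, we obtain in turn $u_1>0$, $E_1=0$, $w_3<0$, $u_3<0$ and $w_2<0$. Then $E_3<0$.
- If $w_1<0\le u_2$, we obtain in turn $u_1<0$, $w_3>0$, $u_3>0$ and $w_2>0$. Then $E_3>0$, although $u_3$ is finite.

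Hence $w_1$ is zero or has the strict sign of $u_2$. The same argument with events 1 and 3 exchanged applies to $w_2$. Now $E_2=0$ forces $w_1=w_2=u_2=0$, and therefore $u=0$.

*The fixed point repels.* Adding a constant to all the $u_i$ does not change $u^+$, so the update induces a smooth map of the plane $\mathbf R^3/\mathbf R(1,1,1)$. The gradients of $w_1,w_2,w_3$ at $u=0$ are

$$\tfrac1{35}(32,3,0),\qquad\tfrac1{17}(0,16,1),\qquad\tfrac1{35}(3,0,32).$$

So the derivative of the update is $I-P$, where $P$ is stochastic and

$$P_{13}=\tfrac{24}{35},\quad P_{21}=\tfrac{64}{105},\quad P_{32}=\tfrac{12}{17},\quad P_{12}=P_{31}=\tfrac3{140},\quad P_{23}=\tfrac1{102}.$$

The sum of the two eigenvalues on the plane is the sum of these six entries, which lies between $2$ and $2.1$. Their product is the sum of the principal $2\times2$ minors of $I-P$, which is at least

$$P_{13}P_{21}+P_{21}P_{32}+P_{32}P_{13}>1.3.$$

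Since $2.1^2<4\cdot1.3$, the eigenvalues are complex conjugates of modulus greater than one. An orbit in the plane can therefore converge to the origin only by landing on it.

*The orbit does not land on the origin.* The starting point $u^{(0)}=-\log2\cdot(\frac34,1,0)$ is not a constant vector. Every two events share a row. So if $u$ is not constant, then $u_i^+>0$ at a largest coordinate of $u$ and $u_i^+<0$ at a smallest one. Hence no $u^{(k)}$ is constant. □
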